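# Third-Order Asymptotics of Quantum Privacy Amplification and Soft Covering with Universal Hashing and Random Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider privacy amplification against quantum side information by 2-universal hashing, and quantum soft covering by random codebooks with pairwise independent codewords. The error is the expected trace distance. For $n$ copies of a finite-dimensional classical-quantum state, Shen, Gao and Cheng found the logarithms of the key size and the codebook size at error $\varepsilon$ up to a remainder $O(\log n)$. We show that the coefficient of $\log n$ is zero in both tasks. The remainder is at most a state-dependent constant times $\log\frac1{\varepsilon(1-\varepsilon)}$, for all $n$, all $\varepsilon\in(0,1)$, and every such hash family or codebook distribution. When the information variance is positive, we also prove a Berry–Esseen theorem for the error itself. The proofs rest on new one-shot bounds, evaluated at a reference operator that solves a fixed-point equation.

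## 1. Introduction

Second-order expansions in quantum information theory usually leave a remainder $O(\log n)$ [2, 3]. For binary hypothesis testing, the next term was recently shown to be $\frac12\log n$ when the variance is positive: Cheng and Liu proved the converse [4], and Grootveld and Wilde proved achievability [5]. We determine the corresponding term for two tasks whose error is a trace distance. Both start from a finite-dimensional classical-quantum state $\rho_{XE}=\sum_x p(x)|x\rangle\langle x|\otimes\rho_E^x$.

In *privacy amplification*, one applies a random function $h:\mathcal X\to\{1,\dots,K\}$ to $X$, with error
$$
\Delta=\frac12\,\mathbb E_h\sum_{j=1}^K\Big\|\sum_{x:h(x)=j}p(x)\rho_E^x-\frac{\rho_E}{K}\Big\|_1 .\tag{1.1}
$$
We assume that $h$ is *2-universal*: $\Pr[h(x)=h(x')]\le 1/K$ for $x\ne x'$. Fix such a function on $\mathcal X^n$ for each $n$ and $K$. Let $\ell_n^\varepsilon$ be the largest $K$ for which $\Delta\le\varepsilon$ on $\rho_{XE}^{\otimes n}$.

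In *soft covering*, one draws pairwise independent codewords $x_1,\dots,x_M$, each with law $p$, with error
$$
\Delta=\frac12\,\mathbb E\Big\|\frac1M\sum_{i=1}^M\rho_E^{x_i}-\rho_E\Big\|_1 .\tag{1.2}
$$
Fix such a codebook distribution for $p^{\otimes n}$ for each $n$ and $M$. Let $M_n^\varepsilon$ be the smallest $M$ for which $\Delta\le\varepsilon$.

Shen, Gao and Cheng [1] treated strongly 2-universal hashing and independent codewords. They bounded the one-shot quantities by hypothesis testing divergences, and deduced second-order expansions with remainder $O(\log n)$. Regula and Tomamichel [6] tightened the one-shot bounds for privacy amplification and extended the second-order converse to all hash functions. Regula and Cheng [7] determined $\Delta$ and $1-\Delta$ up to constant factors for suitable hash families. They, and Cheng, Gao, Li and Qiu [8], obtained exact exponents. Hayashi [9] studied higher-order bounds for classical side information. To our knowledge, the coefficient of $\log n$ was not known for either quantum task.

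Our main result is the following (Propositions 8 and 10). Put $L_\varepsilon=\log\frac1{\varepsilon(1-\varepsilon)}$, and let $\Phi$ be the standard normal distribution function. There is a constant $\kappa$, depending only on $\rho_{XE}$, such that for all $n\ge1$ and $0<\varepsilon<1$,
$$
\Big|\log \ell_n^\varepsilon-nH(X|E)_\rho-\sqrt{nV(X|E)_\rho}\,\Phi^{-1}(\varepsilon)\Big|\le\kappa L_\varepsilon,\tag{1.3}
$$
$$
\Big|\log M_n^\varepsilon-nI(X{:}E)_\rho+\sqrt{nV(X{:}E)_\rho}\,\Phi^{-1}(\varepsilon)\Big|\le\kappa L_\varepsilon.\tag{1.4}
$$
For fixed $\varepsilon$ the remainder is therefore $O(1)$. Taking $\varepsilon$ or $1-\varepsilon$ equal to $e^{-na_n^2}$, with $a_n\to0$ and $na_n^2\to\infty$, recovers the moderate deviation results of [1]. When the variance is positive, we also show that $\Delta$ is within $\kappa/\sqrt n$ of its Gaussian approximation for every $K$ or $M$ (Theorems 7 and 9).

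Let us explain informally where a logarithm is usually lost. Truncating the information spectrum at the threshold leaves a variance of order $n^{-1/2}$. Leftover hashing charges its square root, $n^{-1/4}$, and reducing this charge to $n^{-1/2}$ costs $\frac12\log n$. However, a centered random variable $\xi$ satisfies the one-sided Chebyshev-type bound $\mathbb E(a-\xi)_+\le a+\mathbb E\xi^2/(4a)$ for $a>0$. Thus the discarded mass $a$ can absorb the fluctuation, and the variance enters linearly. Our direct bound is an operator version of this observation. The discarded mass is then an operator that need not be a tensor power or commute with $\rho_E^{\otimes n}$. We define it by a fixed-point equation and control it by Fourier analysis.

Section 2 contains the notation and the lemmas, including the key fixed-point estimate. Sections 3 and 4 treat privacy amplification and soft covering. Section 5 states what remains open.

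## 2. Notation and Auxiliary Lemmas

Logarithms are natural, identity factors are often omitted, and $\theta:=n^{-1/2}$. The positive part of a Hermitian operator $G$ is $G_+$, so that $\operatorname{Tr}G_+=\max_{0\le T\le 1}\operatorname{Tr}[GT]$. The letter $\kappa\ge1$ denotes a constant that may change from line to line. It depends only on the single-copy state, and in Lemmas 4 and 5 only on $c$.

Each task is described by a state $\rho$ on $XE$, an operator $w>0$ on $X$ commuting with $\rho$, and a number $\gamma>0$:
$$
(w,\gamma)=(1_X,1/K)\ \text{ for privacy amplification},\qquad (w,\gamma)=(\rho_X,M)\ \text{ for soft covering}.
$$
We restrict $X$ and $E$ to the supports of their marginals, and put $\sigma=\rho_E$ and $\tau=w\otimes\sigma$.

Take spectral decompositions $\rho=\sum_i a_i|u_i\rangle\langle u_i|$ and $\tau=\sum_j b_j|v_j\rangle\langle v_j|$. The *Nussbaum–Szkoła variable* $Z$ [10] equals $\log(a_i/b_j)$ with probability $a_i|\langle u_i|v_j\rangle|^2$. Its mean and variance are
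$$
D=\operatorname{Tr}[\rho(\log\rho-\log\tau)],\qquad V=\operatorname{Tr}[\rho(\log\rho-\log\tau)^2]-D^2 .
$$
By definition, $(D,V)$ is $(-H(X|E)_\rho,V(X|E)_\rho)$ in the first task and $(I(X{:}E)_\rho,V(X{:}E)_\rho)$ in the second.

In arguments about $n$ copies, $\rho,w,\sigma,\tau$ stand for tensor powers, while $D$ and $V$ keep their single-copy values. Then $Z$ becomes a sum $Z_n$ of $n$ independent copies. We write
$$
Y=Z_n-\log\gamma .
$$

**Lemma 1 (Classical estimates).** *Let $V>0$, and let $z_n(u)=\inf\{z:\Pr[Z_n\le z]\ge u\}$. For all $n\ge1$, $\gamma>0$, $s\ge0$, $\beta\in\{\frac12,1\}$ and $0<u<1$,*
$$
\sup_z\Big|\Pr[Z_n\le z]-\Phi\Big(\frac{z-nD}{\sqrt{nV}}\Big)\Big|\le\kappa\theta,\tag{2.1}
$$
$$
\mathbb E[e^{\beta Y};Y\le -s]+\mathbb E[e^{-\beta Y};Y>s]\le\kappa\theta e^{-\beta s},\tag{2.2}
$$
$$
\big|z_n(u)-nD-\sqrt{nV}\,\Phi^{-1}(u)\big|\le\kappa L_u.\tag{2.3}
$$

*Proof.* Inequality (2.1) is the Berry–Esseen theorem. It shows that every unit interval has probability at most $\kappa\theta$. Summing over such intervals gives (2.2).

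Put $y=(z_n(u)-nD)/\sqrt{nV}$. The Komlós–Major–Tusnády quantile inequality [11, 12] applies to i.i.d. summands whose moment generating function is finite near zero. It gives $c_0>0$ such that $|y-\Phi^{-1}(u)|\le\kappa(1+y^2)/\sqrt n$ whenever $|y|\le c_0\sqrt n$. Since $Z$ is bounded, Hoeffding's inequality gives $y^2\le\kappa L_u$. This proves (2.3) when $|y|\le c_0\sqrt n$. Otherwise $n\le\kappa L_u$, and (2.3) follows from $|y|+|\Phi^{-1}(u)|\le\kappa\sqrt{L_u}$. ∎

The next lemma is in the spirit of the Hayashi–Nagaoka inequality [13]. What matters for us is that $P_i$ has coefficient exactly one.

**Lemma 2 (Union of projections).** *Let $(P_i)$ be finitely many projections and $G=\sum_iP_i$. There is a function $\Pi$ of $G$ such that*
$$
0\le\Pi\le1,\qquad \Pi\le3G,\qquad \Pi\ge P_i-\sum_{j\ne i}P_j\quad\text{for every } i.
$$

*Proof.* For $t\ge0$ let $\phi(t)=\frac{4t}{1+t}-t=1-\frac{(1-t)^2}{1+t}$, and put $\Pi=\phi(G)_+$. The first two claims follow from $\phi(t)\le\min\{1,3t\}$. Since $t/(1+t)$ is operator monotone and $G\ge P_i$, we have $\Pi\ge\phi(G)\ge2P_i-G$. ∎

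A *decomposition* of an invertible state $\omega$ is a finite family $\mu=(\mu_r)$ of positive semidefinite operators, indexed by distinct numbers $r>0$, with $\sum_r\mu_r=\omega$. For an operator $C>0$ put
$$
f_r(C)=r(r+C)^{-1},\qquad g_r(C)=1-f_r(C),\qquad F_\mu(C)=\sum_r\operatorname{Tr}[\mu_rf_r(C)],
$$
$$
\mathcal A_\mu(C)=\sum_rf_r(C)\mu_rf_r(C),\qquad \mathcal B_\mu(C)=\sum_rg_r(C)\mu_rg_r(C).
$$
Both $f_r$ and $F_\mu$ are decreasing in the operator order.

We use two decompositions:
$$
\mu_r=\operatorname{Tr}_X[\rho P_r],\quad\text{where }\ \tfrac2\gamma w^{-1}\rho=\sum_{r>0}rP_r;\qquad
\nu_r=\rho^{1/2}Q_r\rho^{1/2},\quad\text{where }\ 4\gamma\tau=\sum_rrQ_r.\tag{2.4}
$$
Here $P_r$ and $Q_r$ are spectral projections. The family $\mu$ decomposes $\sigma$, and $\nu$ decomposes $\rho$ on its support. Expanding in eigenbases gives, for $\delta>0$,
$$
F_\mu(\delta\sigma)=\mathbb E\,\frac{2e^Y}{2e^Y+\delta},\qquad F_\nu(\delta\rho)=\mathbb E\,\frac{4}{4+\delta e^Y}.\tag{2.5}
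$$

Call a decomposition *orthogonal* if $\mu_r\mu_{r'}=0$ for $r\ne r'$. For $0<c\le1$, call it *$(c,n)$-smooth* if
$$
\Big\|\sum_rr^{it}\mu_r\Big\|_1\le e^{-cnt^2}\qquad\text{for }|t|\le c .
$$

**Lemma 3 (Dichotomy).** *Fix the single-copy pair $(\rho,w)$ and one of the two decompositions in (2.4). Either its $n$-copy version is orthogonal for all $n$ and $\gamma$, or there is $c$ such that it is $(c,n)$-smooth for all $n$ and $\gamma$.*

*Proof.* Changing $\gamma$ only rescales the indices. Let $(m_r)$ be the single-copy decomposition. The members of the $n$-copy decomposition are sums over disjoint sets of products $m_{r_1}\otimes\dots\otimes m_{r_n}$, grouped by the value of $r_1\cdots r_n$. Hence orthogonality is inherited. Moreover, the norm in the definition of smoothness equals $\chi(t)^n$, where $\chi(t)=\|\sum_rr^{it}m_r\|_1$.

Suppose that $m_rm_{r'}\neq0$ for some $r\ne r'$, so that $\operatorname{Tr}[m_rm_{r'}]>0$. Choose a unitary $U$ with $\chi(t)=\sum_ll^{it}\operatorname{Tr}[Um_l]$. Put
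$$
\alpha_l=\|(U-l^{-it})m_l^{1/2}\|_2=\|m_l^{1/2}(U-l^{-it})\|_2 .
$$
Then $\sum_l\alpha_l^2=2-2\chi(t)$. Insert $r^{-it}-r'^{-it}=(U-r'^{-it})-(U-r^{-it})$ between $m_r^{1/2}$ and $m_{r'}^{1/2}$. Since $m_l\le1$, this gives
$$
|r^{it}-r'^{it}|^2\operatorname{Tr}[m_rm_{r'}]\le(\alpha_r+\alpha_{r'})^2\le4(1-\chi(t)).
$$
Thus $\chi(t)\le1-ct^2\le e^{-ct^2}$ for $|t|\le c$, if $c$ is small enough. ∎

**Lemma 4 (Local estimates).** *Let $\mu$ be any $(c,n)$-smooth decomposition. Let $N(u)\ge0$ be a continuous operator-valued function with $\int_{\mathbb R}N\le1$, and put*
$$
q(v)=\sum_r\operatorname{Tr}[\mu_rN(v+\log r)].
$$
*Then, for every real $a$ and either half-line $\mathbb H\in\{(-\infty,0],[0,\infty)\}$,*
$$
\int_a^{a+1}q\le\kappa\theta,\tag{2.6}
$$
$$
\int_0^1q\le\kappa\theta\Big(\theta+\int_{\mathbb H}q\Big)^{1/2}.\tag{2.7}
$$

*Proof.* By Cauchy–Schwarz, $\hat N(t)=\int e^{itu}N(u)\,du$ has operator norm at most one. Since $\hat q(t)=\operatorname{Tr}[\hat N(t)\sum_rr^{-it}\mu_r]$, we have $|\hat q(t)|\le e^{-cnt^2}$ for $|t|\le c$.

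Let $k$ be the probability density proportional to $(\sin(cv/4)/v)^4$. It is even, has a finite first moment, and is bounded away from zero on $[-1,1]$. Its Fourier transform vanishes outside $[-c,c]$. For $\varphi=q*k$, Fourier inversion gives
$$
0\le\varphi\le\kappa\theta,\qquad|\varphi'|\le\kappa\theta^2 .
$$
As $\int_a^{a+1}q\le\kappa\varphi(a)$, this proves (2.6).

Since $\varphi\ge0$, the bound on $\varphi'$ implies $\varphi(0)^2\le\kappa\theta^2\int_{\mathbb H}\varphi$. Splitting the complement of $\mathbb H$ into unit intervals and using (2.6), we get
$$
\int_{\mathbb H}\varphi\le\int_{\mathbb H}q+\kappa\theta\sum_{j\ge0}\int_j^\infty k\le\int_{\mathbb H}q+\kappa\theta .
$$
Together with $\int_0^1q\le\kappa\varphi(0)$, this proves (2.7). ∎

The following lemma is the main step. It serves both the direct and the converse bound.

**Lemma 5 (Fixed-point estimate).** *Let $\mu$ be any $(c,n)$-smooth decomposition of $\omega$, and let $\mathcal M$ be either $\frac12\mathcal A_\mu$ or $\mathcal B_\mu$. For every $0<\delta\le1$ there are $\eta>0$ and $C>0$ such that*
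$$
C=\mathcal M(C)+\eta\omega,\qquad F_\mu(C)+\eta\le F_\mu(\delta\omega/e)+\kappa\theta\delta^{1/5}.
$$

*Proof.* Write $F=F_\mu$ and take $\eta=\min\{\delta,\theta^2\}\le\theta\sqrt\delta$. The continuous map $C\mapsto\mathcal M(C)+\eta\omega$ sends the compact convex set $\{C\ge\eta\omega:\operatorname{Tr}C\le2\}$ into itself. By Brouwer's theorem it has a fixed point $C$. If $\delta\le\theta^2$, then $C\ge\delta\omega$, and monotonicity of $F$ finishes the proof.

Assume now that $\eta=\theta^2<\delta$. For $b\in[\eta,\delta]$ and $G>0$ define
$$
C_b=\mathcal M(C)+b\omega,\qquad \bar F(G)=\int_0^1F(e^{-v}G)\,dv .
$$
Then $C_\eta=C$, $C_\delta\ge\delta\omega$, and $F(G)\le\bar F(G)\le F(G/e)$. It therefore suffices to prove
$$
\bar F(C_\eta)-\bar F(C_\delta)\le\kappa\theta\delta^{1/5}.\tag{2.8}
$$

*Step 1: bounds for an arbitrary $G>0$.* Put $N_G(u)=e^uG(e^u+G)^{-2}$. Then
$$
\int_{-\infty}^{\log r}N_G=f_r(G),\qquad\int_{\log r}^\infty N_G=g_r(G),\qquad N_G(\log r)=f_r(G)g_r(G).\tag{2.9}
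$$
Also $N_G(u)\le eN_G(u+v)$ for $0\le v\le1$. Applying (2.6) to $N_G$ with $a=0$ gives
$$
F(G/e)-F(G)\le\kappa\theta,\qquad\sum_r\operatorname{Tr}[\mu_rf_r(G)g_r(G)]\le\kappa\theta.\tag{2.10}
$$

*Step 2: a bound with a logarithmic loss.* Put
$$
N^{(b)}(u)=b\,e^u(e^u+C_b)^{-1}\omega(e^u+C_b)^{-1}.
$$
Since $b\omega\le C_b$, we have $0\le N^{(b)}\le N_{C_b}$, so Lemma 4 applies to $N^{(b)}$. Call the resulting function $q_b$. Differentiating the resolvent gives
$$
-b\frac{d}{db}\bar F(C_b)=\int_0^1q_b.\tag{2.11}
$$
By (2.6), $\bar F(C)-\bar F(C_b)\le\kappa\theta\log n$.

Let $d_r=f_r(C)-f_r(C_b)$. Since $C\le C_b$, we have $0\le d_r\le1$. Using the first bound in (2.10), we obtain
$$
\sum_r\operatorname{Tr}[\mu_rd_r^2]\le F(C)-F(C_b)\le\kappa\theta(1+\log n).\tag{2.12}
$$

*Step 3: $q_b$ has little mass on one half-line.* Let $J=\int_{\mathbb R}N^{(b)}$. By cyclicity of the trace,
$$
\operatorname{Tr}[\mathcal M(C)J]\le\operatorname{Tr}[C_bJ]=b\int_{\mathbb R}\operatorname{Tr}[\omega N_{C_b}(u)]\,du=b.\tag{2.13}
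$$
Put $J_r=\int_{\mathbb H}N^{(b)}(v+\log r)\,dv$, so that $0\le J_r\le J\le1$. For Hermitian operators with $a_1+a_2+a_3=1$, Cauchy–Schwarz gives $J_r\le3\sum_ia_iJ_ra_i$.

If $\mathcal M=\frac12\mathcal A_\mu$, take $\mathbb H=(-\infty,0]$. Then $J_r\le f_r(C_b)$ by (2.9). The identity $1=f_r(C)-d_r+g_r(C_b)$ yields
$$
J_r\le3\big[f_r(C)Jf_r(C)+d_r^2+f_r(C_b)g_r(C_b)\big].
$$
If $\mathcal M=\mathcal B_\mu$, take $\mathbb H=[0,\infty)$. Then $J_r\le g_r(C_b)$, and $1=g_r(C)+d_r+f_r(C_b)$ yields
$$
J_r\le3\big[g_r(C)Jg_r(C)+d_r^2+f_r(C_b)g_r(C_b)\big].
$$
In both cases, (2.13), (2.12) and (2.10) bound the three terms, and
$$
\int_{\mathbb H}q_b=\sum_r\operatorname{Tr}[\mu_rJ_r]\le6b+\kappa\theta(1+\log n).
$$

*Step 4: removing the logarithm.* Insert the last bound into (2.7) and integrate (2.11):
$$
\bar F(C_\eta)-\bar F(C_\delta)\le\kappa\theta\int_{1/n}^\delta\Big(\sqrt b+\sqrt{\theta(1+\log n)}\Big)\frac{db}b\le\kappa\theta\Big(\sqrt\delta+n^{-1/4}(1+\log n)^{3/2}\Big).
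$$
Since $\delta>1/n$, the last term in parentheses is at most $\kappa n^{-1/5}\le\kappa\delta^{1/5}$. This proves (2.8). ∎

## 3. Privacy Amplification against Quantum Side Information

In this section $w=1_X$, $\gamma=1/K$, and $\Delta$ is given by (1.1). We keep the symbols $w$ and $\gamma$ so that the arguments can be reused in Section 4.

**Theorem 6 (One-shot bounds).** *For every classical-quantum state, every 2-universal hash function, and every operator $C>0$ on $E$,*
$$
\operatorname{Tr}(\rho-4\gamma\tau)_+\ \le\ \Delta\ \le\ F_\mu(C)+\operatorname{Tr}\big(C-\tfrac12\mathcal A_\mu(C)\big)_+,\tag{3.1}
$$
*where $\mu$ is defined in (2.4).*

The lower bound says that $1-\Delta\le\operatorname{Tr}[\rho(1-T)]+4\gamma\operatorname{Tr}[\tau T]$ for every test $0\le T\le1$. This strengthens [7, Eq. (9)], where the factor 4 multiplies both terms.

**Theorem 7 (Comparison with the information spectrum).** *Suppose that $V(X|E)_\rho>0$. For all $n,K\ge1$, every 2-universal hash function on $\mathcal X^n$, and all $s\ge0$, the error on $n$ copies satisfies*
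$$
\Pr[Y>s]-\frac{\kappa e^{-s/6}}{\sqrt n}\ \le\ \Delta\ \le\ \Pr[Y>-s]+\frac{\kappa e^{-s/6}}{\sqrt n}.\tag{3.2}
$$
*In particular, taking $s=0$ and using (2.1),*
$$
\bigg|\Delta-\Phi\bigg(\frac{\log K-nH(X|E)_\rho}{\sqrt{nV(X|E)_\rho}}\bigg)\bigg|\le\frac\kappa{\sqrt n}.
$$

We prove both theorems in Sections 3.1 and 3.2. First we deduce the expansion.

**Proposition 8 (Third-order expansion).** *For every classical-quantum state and every choice of 2-universal hash functions, (1.3) holds for all $n\ge1$ and $0<\varepsilon<1$.*

*Proof.* Put $\Gamma=nD-\sqrt{nV}\,\Phi^{-1}(\varepsilon)$. We claim that
$$
\log\gamma\ge\Gamma+\kappa L_\varepsilon\ \Rightarrow\ \Delta\le\varepsilon,\qquad\log\gamma\le\Gamma-\kappa L_\varepsilon\ \Rightarrow\ \Delta>\varepsilon.\tag{3.3}
$$
Since $L_\varepsilon\ge\log4$, additive constants can be absorbed into $\kappa L_\varepsilon$.

Suppose that $V>0$, and let $\zeta=\frac\theta2\min\{\varepsilon,1-\varepsilon\}$. We can choose $0\le s\le\kappa L_\varepsilon$ so that the error terms in (3.2) are smaller than $\zeta$. Then $\Delta\le\varepsilon$ if $\log\gamma\ge z_n(1-\varepsilon+\zeta)+s$, and $\Delta>\varepsilon$ if $\log\gamma<z_n(1-\varepsilon-\zeta)-s$. The derivative of $\Phi^{-1}$ at $u$ is at most $2/\min\{u,1-u\}$, and $L_{1-\varepsilon\pm\zeta}\le2L_\varepsilon$. By (2.3), both quantiles are therefore within $\kappa L_\varepsilon$ of $\Gamma$. This proves (3.3).

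Suppose that $V=0$, so that $Y=\Gamma-\log\gamma$ is constant. Every eigenvector of $\rho$ with eigenvalue $a>0$ is then an eigenvector of $\tau$ with eigenvalue $ae^{-nD}$. In (3.1), test the left side with the support projection of $\rho$, and take $C=\varepsilon\sigma/2$ on the right. With (2.5) this gives
$$
1-4e^{-Y}\le\Delta\le4e^Y/\varepsilon+\varepsilon/2,
$$
and (3.3) follows again.

The second implication in (3.3) gives $\log\ell_n^\varepsilon\le-\Gamma+\kappa L_\varepsilon$. For the reverse bound take $K=\max\{1,\lfloor e^{-\Gamma-\kappa L_\varepsilon}\rfloor\}$, noting that $K=1$ has error zero. Rounding costs at most $\log2$. ∎

### 3.1. Direct Bound

*Step 1: averaging the optimal test.* We construct a Hermitian operator $T$ on $XE$ and an operator $0\le W\le1$ on $E$ such that
$$
\Delta=\operatorname{Tr}[\rho T],\qquad-W\le T\le1-W,\qquad\gamma\operatorname{Tr}_X[wT^2]\le2W.\tag{3.4}
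$$
Tests with a quadratic constraint are used in [7, 8], and are related to the method of Haagerup and Musat [14]. We will exploit the fact that the same $W$ occurs in the last two conditions.

Let $j$ be uniform on $\{1,\dots,K\}$ and independent of $h$. Put $\xi_x=K\mathbf 1\{h(x)=j\}-1$, and let $\Pi_{h,j}$ project onto the positive eigenspace of $\sum_x\xi_xp(x)\rho_E^x$. Define
$$
W=\mathbb E\,\Pi_{h,j},\qquad T_x=\mathbb E[\xi_x\Pi_{h,j}]=\mathbb E_h\Pi_{h,h(x)}-W,\qquad T=\sum_x|x\rangle\langle x|\otimes T_x .
$$
For each $h$, the traces of the operators in (1.1) sum to zero. Hence $\Delta=\mathbb E\operatorname{Tr}(\sum_x\xi_xp(x)\rho_E^x)_+=\operatorname{Tr}[\rho T]$. The second condition in (3.4) follows from the formula for $T_x$.

The Gram matrix $\mathbb E[\xi_x\xi_{x'}]=K\Pr[h(x)=h(x')]-1$ has the form $(K-1)1-B$, where $B$ has nonnegative entries. For a vector $a$, let $|a|$ be its entrywise modulus. Positivity of the Gram matrix gives
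$$
|\langle a,Ba\rangle|\le\langle|a|,B|a|\rangle\le(K-1)\|a\|^2 .
$$
So the Gram matrix has norm at most $2K$. Equivalently, $\sum_x|\mathbb E[\xi_x\psi]|^2\le2K\,\mathbb E|\psi|^2$ for every scalar random variable $\psi$. Applying this to the coordinates of $\Pi_{h,j}v$, for a vector $v$, we get $\sum_x\|T_xv\|^2\le2K\langle v,Wv\rangle$. This is the third condition.

*Step 2: (3.4) implies the upper bound in (3.1).* Let $S=T_+$. Since $-1\le T\le1$,
$$
0\le S\le\tfrac12(1+T)\le1-\tfrac12W,\qquad S^2\le T^2,\qquad\Delta\le\operatorname{Tr}[\rho S].
$$
Write $f_r,g_r$ for $f_r(C),g_r(C)$. We split $\rho^{1/2}$ by resolvents, as in the variational formula for parallel sums (cf. [15]):
$$
\rho^{1/2}=\Psi_1+\Psi_2,\qquad\Psi_1=\sum_rf_r\rho^{1/2}P_r,\qquad\Psi_2=\sum_rg_r\rho^{1/2}P_r .
$$
Then $\rho=\Psi_1\Psi_1^\dagger+\Psi_2\rho^{1/2}+\rho^{1/2}\Psi_2^\dagger-\Psi_2\Psi_2^\dagger$, and therefore
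$$
\Delta\le\operatorname{Tr}[S\Psi_1\Psi_1^\dagger]+2\operatorname{Re}\operatorname{Tr}[S\Psi_2\rho^{1/2}].
$$
The $P_r$ commute with $\rho$, so $\operatorname{Tr}_X[\Psi_1\Psi_1^\dagger]=\mathcal A_\mu(C)$. The first term is thus at most
$$
\sum_r\operatorname{Tr}[\mu_rf_r^2]-\tfrac12\operatorname{Tr}[W\mathcal A_\mu(C)].
$$
By Cauchy–Schwarz, the second term is at most
$$
\frac\gamma2\operatorname{Tr}[(w\otimes C)S^2]+\frac2\gamma\operatorname{Tr}[(w\otimes C)^{-1}\Psi_2\rho\Psi_2^\dagger]\le\operatorname{Tr}[WC]+\sum_r\operatorname{Tr}[\mu_rf_rg_r].
$$
Here we used (3.4) and the identities
$$
\Psi_2\rho\Psi_2^\dagger=\sum_rg_r\rho^2P_rg_r,\qquad\tfrac2\gamma w^{-1}\rho^2P_r=r\rho P_r,\qquad rg_rC^{-1}g_r=f_rg_r .
$$
Since $f_r^2+f_rg_r=f_r$, adding the two estimates gives
$$
\Delta\le F_\mu(C)+\operatorname{Tr}\big[W\big(C-\tfrac12\mathcal A_\mu(C)\big)\big].
$$
The claim follows from $0\le W\le1$.

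*Step 3: the upper bound in (3.2).* Apply Lemma 3 to $\mu$. In the smooth case, take $C$ and $\eta$ from Lemma 5 with $\mathcal M=\frac12\mathcal A_\mu$. Then (3.1) gives $\Delta\le F_\mu(C)+\eta$. By Lemma 5, (2.5) and (2.2),
$$
\Delta\le\Pr[Y>-s]+\frac{2e}\delta\,\mathbb E[e^Y;Y\le-s]+\kappa\theta\delta^{1/5}\le\Pr[Y>-s]+\kappa\theta\big(e^{-s}/\delta+\delta^{1/5}\big).
$$
Choose $\delta=e^{-5s/6}$.

In the orthogonal case, the $\mu_r$ have a common orthonormal eigenbasis $(e_j)$, and each $e_j$ lies in the support of exactly one $\mu_{r_j}$. Let $\pi_j>0$ be its eigenvalue, so that also $\sigma e_j=\pi_je_j$. Then $Y$ equals $y_j=\log\frac{r_j}{2\pi_j}$ with probability $\pi_j$. Take $C$ diagonal in this basis, with entry $\pi_je^{y_j/2}$ when $y_j\le-s$, and let the other entries decrease to zero. From $\Delta\le F_\mu(C)+\operatorname{Tr}C$ and (2.2),
$$
\Delta\le\Pr[Y>-s]+3\,\mathbb E[e^{Y/2};Y\le-s]\le\Pr[Y>-s]+\kappa\theta e^{-s/2}.\qquad∎
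$$

### 3.2. Converse Bound

*Step 1: the lower bound in (3.1).* Let $P=\sum_x|x\rangle\langle x|\otimes P^x$ project onto the positive eigenspace of $\rho-4\gamma\tau$. For each $h$ and $j$, apply Lemma 2 to the projections $P^x$ with $h(x)=j$. Use the resulting operator as a test in the $j$th term of (1.1). This gives
$$
\Delta\ge\sum_xp(x)\operatorname{Tr}[\rho_E^xP^x]-\sum_{x\ne x'}\Pr[h(x)=h(x')]\,p(x)\operatorname{Tr}[\rho_E^xP^{x'}]-\frac3K\sum_x\operatorname{Tr}[\sigma P^x].
$$
By 2-universality, the middle sum is at most $\gamma\operatorname{Tr}[\tau P]$. Hence $\Delta\ge\operatorname{Tr}[(\rho-4\gamma\tau)P]$, which completes the proof of Theorem 6.

*Step 2: the lower bound in (3.2).* For $s=0$, this could also be deduced from Step 1 and [5, Proposition 2.4]. We give a separate argument, which supplies the decay in $s$ needed for uniformity in $\varepsilon$.

Apply Lemma 3 to $\nu$. In the orthogonal case, $\|Q_r\rho Q_{r'}\|_2^2=\operatorname{Tr}[\nu_r\nu_{r'}]=0$ for $r\ne r'$, so $\rho$ commutes with $\tau$. By (2.2),
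$$
\operatorname{Tr}(\rho-4\gamma\tau)_+=\mathbb E(1-4e^{-Y})_+\ge\Pr[Y>s]-\kappa\theta e^{-s}.
$$

In the smooth case, take $C=\mathcal B_\nu(C)+\eta\rho$ from Lemma 5, acting on the support of $\rho$. Write $f_r,g_r$ for $f_r(C),g_r(C)$, and define
$$
\Psi=\sum_rQ_r\rho^{1/2}g_r,\qquad T=\Psi C^{-1}\Psi^\dagger .
$$
Since $\Psi^\dagger\Psi=\mathcal B_\nu(C)\le C$, we have $0\le T\le1$. Moreover,
$$
4\gamma\operatorname{Tr}[\tau T]=\sum_rr\operatorname{Tr}[C^{-1}g_r\nu_rg_r]=\sum_r\operatorname{Tr}[\nu_rf_rg_r].
$$
Expanding $\|\rho^{1/2}\Psi C^{-1/2}-C^{1/2}\|_2^2\ge0$ gives
$$
\operatorname{Tr}[\rho T]\ge2\operatorname{Re}\operatorname{Tr}[\rho^{1/2}\Psi]-\operatorname{Tr}C=\sum_r\operatorname{Tr}[\nu_r(2g_r-g_r^2)]-\eta .
$$
As $2g_r-g_r^2-f_rg_r=1-f_r$, it follows that $\operatorname{Tr}(\rho-4\gamma\tau)_+\ge1-F_\nu(C)-\eta$. By Lemma 5, (2.5) and (2.2),
$$
\operatorname{Tr}(\rho-4\gamma\tau)_+\ge\Pr[Y>s]-\frac{4e}\delta\,\mathbb E[e^{-Y};Y>s]-\kappa\theta\delta^{1/5}\ge\Pr[Y>s]-\kappa\theta\big(e^{-s}/\delta+\delta^{1/5}\big).
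$$
Choosing $\delta=e^{-5s/6}$ completes the proof of Theorem 7. ∎

**Remark 3.1 (Arbitrary hash functions).** Suppose that every $\rho_E^x$ commutes with $\rho_E$; the $\rho_E^x$ need not commute with one another. Then (1.3) also holds for the largest key size attainable by any function $h$.

Indeed, Rotfel'd's inequality [16] states that $A\mapsto\operatorname{Tr}\phi(A)$ is subadditive on positive semidefinite matrices when $\phi$ is concave and nondecreasing with $\phi(0)=0$. Taking $\phi(t)=\min\{t,a\}$ shows that $A\mapsto\operatorname{Tr}(A-a)_+$ is superadditive for $a\ge0$. Applied on each eigenspace of $\sigma$, this gives $\Delta\ge\operatorname{Tr}(\rho-\gamma\tau)_+$ for every $h$, which replaces Step 1.

**Remark 3.2 (Dependence on $\varepsilon$).** The order $\log(1/\varepsilon)$ in (1.3) cannot be reduced in general. For $n$ uniform bits, trivial $E$ and a uniformly random function $h$, the bin sizes are binomial. Hence $\Delta$ is of order $\sqrt{K/2^n}$ for $2\le K\le2^n$, which is the familiar entropy loss $2\log(1/\varepsilon)$.

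## 4. Quantum Soft Covering

Now $w=\rho_X$, $\gamma=M$, and $\Delta$ is given by (1.2).

**Theorem 9.** *For every classical-quantum state and every codebook of pairwise independent codewords with law $p$, the one-shot bounds (3.1) hold for all $C>0$. If $V(X{:}E)_\rho>0$, the error on $n$ copies satisfies (3.2) for all $n,M\ge1$ and $s\ge0$, and in particular*
$$
\bigg|\Delta-\Phi\bigg(\frac{nI(X{:}E)_\rho-\log M}{\sqrt{nV(X{:}E)_\rho}}\bigg)\bigg|\le\frac\kappa{\sqrt n}.
$$

**Proposition 10 (Third-order expansion).** *For every classical-quantum state and every choice of pairwise independent codebooks with codeword law $p^{\otimes n}$, (1.4) holds for all $n\ge1$ and $0<\varepsilon<1$.*

*Proof.* The proof of (3.3) used only (3.1) and (3.2), so it applies here. Rounding up gives
$$
\Gamma-\kappa L_\varepsilon\le\log M_n^\varepsilon\le\max\{0,\Gamma+\kappa L_\varepsilon\}+\log2 .
$$
It remains to check that $\Gamma\ge-\kappa L_\varepsilon$. If $V=0$, then $\Gamma=nD\ge0$. If $V>0$, then $\rho\ne\tau$ and so $D>0$. Minimizing over $\sqrt n$ gives $\Gamma\ge-V\Phi^{-1}(\varepsilon)^2/(4D)\ge-\kappa L_\varepsilon$. ∎

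In Sections 3.1 and 3.2 the hash function entered only in Step 1. To prove Theorem 9, it therefore suffices to establish (3.4) and the lower bound in (3.1).

### 4.1. Direct Bound

Let $\Pi$ project onto the positive eigenspace of $\frac1M\sum_i\rho_E^{x_i}-\sigma$. Put
$$
\xi_x=\frac{\#\{i:x_i=x\}}{Mp(x)}-1,\qquad W=\mathbb E\,\Pi,\qquad T_x=\mathbb E[\xi_x\Pi]=\frac1M\sum_i\mathbb E[\Pi\mid x_i=x]-W,
$$
and let $T=\sum_x|x\rangle\langle x|\otimes T_x$. The operator in (1.2) equals $\sum_xp(x)\xi_x\rho_E^x$ and has trace zero. Hence $\Delta=\operatorname{Tr}[\rho T]$. The formula for $T_x$ gives $-W\le T\le1-W$.

By pairwise independence, the variables $\sqrt{p(x)}\,\xi_x$ have Gram matrix
$$
\frac1M\Big(\mathbf 1\{x=x'\}-\sqrt{p(x)p(x')}\Big)_{x,x'},
$$
whose norm is at most $1/M$. As in Section 3.1, it follows that $M\sum_xp(x)T_x^2\le W$. This proves (3.4). ∎

### 4.2. Converse Bound

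Let $P=\sum_x|x\rangle\langle x|\otimes P^x$ project onto the positive eigenspace of $\rho-4M\tau$. Apply Lemma 2 to $P^{x_1},\dots,P^{x_M}$, and use the resulting operator as a test in (1.2). By pairwise independence, $\mathbb E\operatorname{Tr}[\rho_E^{x_i}P^{x_j}]=\operatorname{Tr}[\tau P]$ for $i\ne j$. Therefore
$$
\Delta\ge\operatorname{Tr}[\rho P]-(M-1)\operatorname{Tr}[\tau P]-3M\operatorname{Tr}[\tau P]\ge\operatorname{Tr}(\rho-4M\tau)_+ .
$$
This completes the proof of Theorem 9. ∎

## 5. Conclusions

For 2-universal hashing and pairwise independent random codebooks, the two terms found in [1] are the only terms that diverge with $n$ at fixed error. This holds for every finite-dimensional classical-quantum state. In particular, the choice of 2-universal family changes the key length by at most $O(1)$.

Two questions remain open here. We have not determined the bounded term, and our constant $\kappa$ is not uniform over states. Also, our converse for privacy amplification covers arbitrary hash functions only under the commutation assumption of Remark 3.1. For general states, we do not know whether a hash function adapted to the source can gain a multiple of $\log n$.

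## References

[1] Y.-C. Shen, L. Gao, H.-C. Cheng, Optimal second-order rates for quantum soft covering and privacy amplification, *IEEE Trans. Inf. Theory* 70 (2024); arXiv:2202.11590.

[2] M. Tomamichel, M. Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks, *IEEE Trans. Inf. Theory* 59 (2013).

[3] K. Li, Second-order asymptotics for quantum hypothesis testing, *Ann. Statist.* 42 (2014).

[4] H.-C. Cheng, P.-C. Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.

[5] A. Grootveld, M. M. Wilde, Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors, arXiv:2612.22836.

[6] B. Regula, M. Tomamichel, Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification, arXiv:2603.04493.

[7] B. Regula, H.-C. Cheng, Sharp one-shot bounds and optimal exponents of universal randomness extraction, arXiv:2611.33270.

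[8] H.-C. Cheng, L. Gao, S.-B. Li, H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468.

[9] M. Hayashi, Semi-finite length analysis for information theoretic tasks, arXiv:1811.00262.

[10] M. Nussbaum, A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37 (2009).

[11] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* 32 (1975).

[12] D. M. Mason, H. H. Zhou, Quantile coupling inequalities and their applications, *Probab. Surveys* 9 (2012), 439–479.

[13] M. Hayashi, H. Nagaoka, General formulas for capacity of classical-quantum channels, *IEEE Trans. Inf. Theory* 49 (2003).

[14] U. Haagerup, M. Musat, On the best constants in noncommutative Khintchine-type inequalities, *J. Funct. Anal.* 250 (2007).

[15] W. Pusz, S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, *Rep. Math. Phys.* 8 (1975).

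[16] S. Yu. Rotfel'd, The singular numbers of the sum of completely continuous operators, *Topics in Mathematical Physics* 3 (1969).
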